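# Convergence threshold of the fixed margin perceptron with subtractive decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leite and Fonseca Neto proposed, without analysis, a version of their dual fixed margin perceptron that subtracts a constant $\sigma$ from every multiplier before each pass, in order to limit the number of support vectors. We determine how large $\sigma$ may be. With $m$ examples and learning rate $\eta$, the algorithm converges whenever $\sigma<\eta/m$, for every fixed margin below the optimum, every starting point and every order of presentation. The constant is sharp: at $\sigma=(1+o(1))\eta/m$ the algorithm can run forever, even from zero and in a fixed order. For $0<\sigma\le\eta/(2m)$, a long enough run from zero retains only support vectors. For runs from zero we also give a safe range that depends on the margin instead of $m$ and is optimal up to a logarithm of the accuracy. For arbitrary starting points and orders no such range exists: however small $\sigma>0$ is, the algorithm can run forever on $(\eta/\sigma)^{1+o(1)}$ examples whose normalized margin exceeds an absolute constant.

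*Keywords:* Perceptron algorithm; Large margin classifiers; Kernel methods; Support vectors

## 1. Introduction

A kernel classifier costs one kernel evaluation for each example it stores. A perceptron stores every example on which it has erred, although many of them end up far from the final hyperplane. It is therefore natural to let the multipliers decay.

The fixed margin perceptron (FMP) of Leite and Fonseca Neto [7] seeks a hyperplane with a prescribed geometric margin. Section 5 of their paper gives it two forms of decay. The first scales all multipliers at each update. It is covered by their convergence theorem, but it never makes a multiplier exactly zero. The second subtracts a constant $\sigma$ from all multipliers before each iteration, clipping at zero. This does delete examples, and $\sigma$ is offered as a way to control their number. We know of no convergence result for it with any $\sigma>0$.

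We ask for which $\sigma$ the second version converges. Guarantees descending from Novikoff's theorem [11] depend on the margin and not on the number $m$ of examples, so one expects a condition of that kind. We find one for runs that start from zero. However, the algorithm takes initial multipliers as an input, and reusing multipliers is a standard practice with kernel machines [2]. In this generality the threshold is $\eta/m$, and assuming a constant normalized margin raises it by at most a factor $m^{o(1)}$.

Section 2 fixes the notation. Section 3 presents the algorithm and its convergence theorem, and Section 4 shows that it selects the support vectors. Sections 5 and 6 construct the training sets on which it fails. Section 7 discusses what remains open.

## 2. Preliminaries

We consider hyperplanes through the origin of a feature space. The labels are absorbed into the examples, so $x_i$ denotes a feature vector multiplied by its label, and any list $x_1,\dots,x_m$ of vectors is a training set. Put

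$$R=\max_i\|x_i\|,\qquad \gamma=\max_{\|u\|=1}\min_i\langle u,x_i\rangle .$$

We assume $\gamma>0$ and write $u$ for the unique maximizer. The *support vectors* are the examples with $\langle u,x_i\rangle=\gamma$. For multipliers $\alpha_i\ge0$, let $w=\sum_i\alpha_ix_i$ and $A=\sum_i\alpha_i$. Then

$$\|w\|\ge\langle u,w\rangle\ge\gamma A. \tag{1}$$

The *fixed margin* is $\gamma_{\rm f}=(1-\varepsilon)\gamma$, with $0<\varepsilon\le1$. Example $i$ is a *mistake* if $\langle x_i,w\rangle\le\gamma_{\rm f}\|w\|$. Equality is included so that $w=0$ gets corrected; other ties may be resolved either way.

As in the experiments of [7], an iteration is a *pass*, which visits every example once, and the order may change between passes. The mistake condition is scale invariant, so we set $\eta=1$. From now on $\sigma$ stands for $\sigma/\eta$.

## 3. Subtractive fixed margin perceptron (SFMP)

Algorithm 1 states the subtractive version, which we call SFMP.

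**Algorithm 1.** SFMP.

```
1: Input: x_1, ..., x_m, α_init, γ_f, σ
2: α ← α_init
3: repeat
4:   α_i ← max(0, α_i − σ) for all i
5:   for each i, in any order, do
6:     if ⟨x_i, w⟩ ≤ γ_f ‖w‖ then α_i ← α_i + 1
7:   end for
8: until the pass contained no mistake
9: return α
```

For $\sigma=0$ this is the generalized perceptron of Harrington et al. [5]. Panagiotakopoulos and Tsampouka [13] bound its number of updates by comparing the growth of $\|w\|$ with the fixed margin, and we build on that idea. Weight is also removed in MaxMinOver [10] and in the margin perceptron with unlearning [12], but only from examples chosen because they are well classified. Budget perceptrons [3,8] delete examples and bound the number of classification errors, without prescribing a geometric margin. Truncated gradient [6] applies a subtraction like line 4 to the primal coordinates.

The difficulty with line 4 is that it also takes weight from misclassified examples, and so it can increase $\|w\|$. The next lemma charges this increase to the updates that the same examples receive later in the pass. Let $w^0$ be the initial normal vector.

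**Lemma 3.1.** *Let $0\le\theta<1$ and $\beta=(1-\theta)\gamma^2/R^2$. Consider a moment at which $t$ updates have been made and no execution of line 4 has lowered $A$ by more than $\theta$. Then*

$$\|w\|-\gamma_{\rm f}A\le\|w^0\|+\frac{5\gamma}{\beta}\bigl(1+\ln(1+\beta t)\bigr). \tag{2}$$

**Proof.** Put $c=2R^2/\gamma$, $\nu=(\|w\|^2+c^2)^{1/2}$ and $\Psi(\alpha)=\nu-\gamma_{\rm f}A$. The function $\Psi$ is convex, and

$$g_i:=\partial_i\Psi=\frac{\langle x_i,w\rangle}{\nu}-\gamma_{\rm f},\qquad |\partial_i\partial_j\Psi|\le\frac{R^2}{\nu}.$$

If $i$ is a mistake, then $g_i\le0$. Otherwise $g_i\ge-\gamma_{\rm f}(\nu-\|w\|)/\nu\ge-2R^2/\nu$.

Every pass except the last contains an update. Hence, from the end of update $s-1$ through update $s$, at most $s$ subtractions have occurred, and $A\ge(1-\theta)s-1$. Since $\nu\ge(\gamma A+c)/\sqrt2$ by (1), in this period

$$R^2/\nu\le\tau_s:=\frac{\sqrt2\,\gamma}{1+\beta s}.$$

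Consider a complete pass with a nonempty set $M$ of updated examples, and let $\tau$ be the sum of $\tau_s$ over its updates. Throughout the pass $R^2/\nu\le\tau$. Let $d_i$ be the amount subtracted from $\alpha_i$. Let $g_i'$ be the value of $g_i$ just after the subtraction, and $g_i''$ its value when $i$ is visited. Then $|g_i'-g_i''|\le\tau$.

By convexity, the subtraction raises $\Psi$ by at most

$$-\sum_i d_ig_i'\le-\sum_i d_ig_i''+\theta\tau .$$

The updates raise it by at most $\sum_{i\in M}g_i''+\tau/2$. The total increase is at most

$$\sum_{i\in M}(1-d_i)g_i''-\sum_{i\notin M}d_ig_i''+\theta\tau+\frac\tau2\;\le\;0+2\theta\tau+\theta\tau+\frac\tau2\;\le\;\frac72\tau .$$

In the pass under way, the subtraction raises $\Psi$ by at most $2R$, because $|g_i|\le2R$, and update $s$ raises it by at most $\tau_s/2$. Therefore

$$\Psi\le\|w^0\|+c+2R+\frac72\sum_{s\le t}\tau_s .$$

Finally, $c+2R\le4\gamma/\beta$ and $\sum_{s\le t}\tau_s\le(\sqrt2\gamma/\beta)\ln(1+\beta t)$. □

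We will also use the following implication, valid for $a\ge5$ and $b,y\ge0$:

$$y\le b+a\bigl(1+\ln(1+y)\bigr)\quad\Longrightarrow\quad y\le2b+2a\ln(2.4a). \tag{3}$$

It follows from $1+\ln(1+y)\le\ln(2a)+(1+y)/(2a)$ and $2a\ln1.2\ge1$.

**Theorem 3.2** (*SFMP Convergence Theorem*). *The following hold for any orders of presentation.*

*(i) If $\theta=m\sigma<1$, then from any initial multipliers the number of updates is at most*

$$\frac{2\|w^0\|}{(1-\theta)\varepsilon\gamma}+\frac{10R^2}{(1-\theta)^2\varepsilon\gamma^2}\ln\frac{12}{(1-\theta)\varepsilon}. \tag{4}$$

*(ii) Let $T=\dfrac{40R^2}{\varepsilon\gamma^2}\ln\dfrac{24}{\varepsilon}$. If $\alpha_{\rm init}=0$ and $\sigma\min(m,T)\le1/2$, then the number of updates is at most $T$.*

**Proof.** Suppose that no subtraction before update $t$ has removed more than $\theta$. Just after this update $A\ge(1-\theta)t$, so the left side of (2) is at least $\varepsilon\gamma(1-\theta)t$. Apply (3) with

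$$y=\beta t,\qquad a=\frac5{(1-\theta)\varepsilon},\qquad b=\frac{\beta\|w^0\|}{(1-\theta)\varepsilon\gamma}.$$

This bounds $t$ by (4). No subtraction removes more than $m\sigma$, which proves (i).

For (ii), we show by induction that each subtraction removes at most $1/2$. If the earlier ones did, then (4) with $\theta=1/2$ shows that at most $T$ updates have occurred. At most $\min(m,T)$ multipliers are then positive, so the next subtraction also removes at most $1/2$. □

The bound for FMP in [7] has order $R^2/(\varepsilon^2\gamma^2)$. The bound $T$ has the smaller order obtained in [14] for constant multiplicative shrinking, which deletes no example. Line search methods for polytope distance save the logarithm [4]. What is new here is that this rate survives the blind removal of weight.

The proof uses only the total amount removed per pass. Thus, if line 4 subtracts $\min(\sigma,1/(2k))$, where $k$ is the current number of positive multipliers, then (4) holds with $\theta=1/2$ for every $\sigma$ and every $m$.

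## 4. Selection of support vectors

For runs from zero, $m$ can be replaced by a count of the examples near the margin, and the other examples are eventually deleted. For $0<\Delta\le R$, call example $i$ *distant* if $\langle u,x_i\rangle>\gamma+\Delta$. Let $m_\Delta$ be the number of examples that are not distant, and put

$$t_\Delta=1+\left\lceil\frac{160R^4}{\gamma^2\Delta^2}\ln\frac{96R^2}{\Delta^2}\right\rceil .$$

Neither number depends on $\gamma_{\rm f}$.

**Theorem 4.1.** *Let $\alpha_{\rm init}=0$ and $0<\sigma\min(m,m_\Delta+t_\Delta)\le1/2$. Then, for every $\gamma_{\rm f}<\gamma$, SFMP stops after at most $T$ updates. From pass $t_\Delta+\lceil t_\Delta/\sigma\rceil$ on, every distant example has multiplier zero.*

**Proof.** Suppose that no subtraction so far has removed more than $1/2$, and that $t\ge2$ updates have been made. Then $\|w\|\ge\gamma(t-1)/2\ge\gamma t/4$. With $y=\gamma^2t/(2R^2)$, inequalities (1) and (2) give

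$$\left\|\frac w{\|w\|}-u\right\|^2\le\frac{2(\|w\|-\gamma_{\rm f}A)}{\|w\|}\le\frac{40\,(1+\ln(1+y))}{y}.$$

A distant example can be a mistake only if the left side exceeds $\Delta^2/R^2$. By (3), this requires $t+1\le t_\Delta$.

Hence at most $\min(m,m_\Delta+t_\Delta)$ multipliers are positive at the next subtraction, which again removes at most $1/2$. By induction this holds throughout the run, and the bound $T$ follows as before. A distant example receives at most $t_\Delta$ updates, all within the first $t_\Delta$ passes. A further $\lceil t_\Delta/\sigma\rceil$ subtractions erase them. □

**Corollary 4.2.** *Fix a training set and $0<\sigma\le1/(2m)$. If $\gamma_{\rm f}<\gamma$ is close enough to $\gamma$, every run from zero returns either the exact maximal margin direction or an expansion in support vectors only.*

**Proof.** Choose $\Delta$ so that all examples other than the support vectors are distant. Theorem 4.1 covers the runs with at least $t_\Delta+\lceil t_\Delta/\sigma\rceil$ passes. Shorter runs end in a finite set of nonzero vectors that can be chosen independently of $\gamma_{\rm f}$. Those that are not positive multiples of $u$ have margin less than $\gamma$, and they cannot be returned once $\gamma_{\rm f}$ exceeds all these margins. □

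Martinetz [10] obtains a comparable identification property for MaxMinOver. Here it is obtained without choosing which example to forget.

## 5. A data set at the threshold

One family of training sets shows that both conditions of Theorem 3.2 are essentially necessary.

**Theorem 5.1.** *Let $0\le\gamma_{\rm f}<\gamma$ and $0<\sigma\le1/100$. There is a training set with optimum margin $\gamma$ and*

$$m\sigma\le1+4\sqrt\sigma,\qquad \sigma=\frac{2\varepsilon\gamma^2}{R^2-\gamma^2},$$

*on which SFMP, started from zero and using the same order in every pass, never stops.*

**Proof.** Put $B=1/\sigma$. Take a directed path with $L=\lceil3\sqrt B\rceil$ edges, leading from a root into a directed cycle with $n=\lceil B\rceil+3$ edges. Number the edges of the cycle $1,\dots,n$, starting from the junction. Take orthonormal vectors $u$ and $e_a$, one $e_a$ for each vertex. The edge from $a$ to $b$ gives the example

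$$\gamma u+\rho(e_a-e_b),\qquad\rho^2=B\gamma(\gamma-\gamma_{\rm f}).$$

The examples on the cycle have mean $\gamma u$, so the optimum margin is $\gamma$. Also $m=L+n$ and $R^2=\gamma^2+2\rho^2$, which gives the stated relations. Each pass visits the path in forward order and then the edges $n,n-1,\dots,1$.

Write $w=\gamma Au+\rho\sum_aZ_ae_a$ and $\kappa=(\gamma^2A-\gamma_{\rm f}\|w\|)/\rho^2$. The edge from $a$ to $b$ is a mistake exactly when $Z_a-Z_b+\kappa\le0$. For $A>0$ we have $\gamma A\le\|w\|\le\gamma A+\rho^2\|Z\|^2/(2\gamma A)$, and so

$$\sigma A-\frac{\|Z\|^2}{2A}\le\kappa\le\sigma A. \tag{5}$$

We claim that the updates follow the infinite walk from the root. The first pass updates the path and edge 1. Each later pass updates the next edge, except that edges $n$ and 1 are updated in the same pass.

The first edge is a mistake because $w=0$. Assume that the claim holds up to some later visit. The edges with positive multiplier then form a simple directed path. Along it the multipliers are nondecreasing, consecutive ones differ by at most $\sigma$, and the last lies in $[1-\sigma,1]$. The first is at most $\sigma$ unless its edge leaves the root. Consequently:

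- $Z\le-(1-\sigma)$ at the tip of the walk, and $Z\ge0$ elsewhere;
- $Z\le\sigma$ except at the root;
- $\|Z\|^2\le2$, since the entries of $Z$ sum to zero.

Moreover $A\le L+2+B/2$, so (5) gives $\kappa<1-\sigma$. The edge leaving the tip is therefore a mistake. This carries the induction along the initial path.

After that path has been traversed, $A\ge\frac32\sqrt B$. Indeed, either its $L$ multipliers are still at least $1/2$, or each of the preceding $\lfloor B/2\rfloor$ passes contributes at least $1/2$. Hence $\kappa\ge\sigma A-1/A>\sigma$. No edge enters the root, so every edge other than the one leaving the tip has $Z_a-Z_b\ge-\sigma$ and is not a mistake. This proves the claim, and every pass contains an update. □

Thus the condition $m\sigma<1$ cannot be replaced by $m\sigma<C$ for any $C>1$. When $R\ge2\gamma$ and $\varepsilon\gamma^2/R^2$ is small, the condition $\sigma\le1/(2T)$ is optimal up to a factor $O(\ln(2/\varepsilon))$.

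## 6. A data set with constant margin

The original FMP converges from every starting point, whatever $m$ is. Each of its updates raises $\langle u,w\rangle$ by at least $\gamma-\gamma_{\rm f}$ and $\|w\|^2$ by at most $(R+\gamma_{\rm f})^2$. By Theorem 3.2(i), SFMP with $\sigma=0$ also converges from every starting point. One might expect this to persist when $\sigma$ is small in terms of $\gamma/R$. It does not, even if the algorithm is asked only to separate the data.

**Theorem 6.1.** *There is an absolute constant $\kappa_0>0$ with the following property. For every sufficiently small $\sigma>0$, there is a training set in dimension $O(\log\log(1/\sigma))$ with*

$$\gamma/R\ge\kappa_0,\qquad m\le\sigma^{-1}\exp\bigl(O((\log\log(1/\sigma))^2)\bigr),$$

*together with initial multipliers and orders of presentation, for which SFMP with $\gamma_{\rm f}=0$ never stops.*

In the construction, a heavily weighted example cancels the direction that would separate all the others. Its multiplier decays and must be restored, which requires moving $w$ by a constant fraction of its length. One pass moves $w$ only by a fraction of order $\sigma$. We bridge the gap with a chain of stages, each of which roughly takes the square root of the relative displacement. Repeated square roots arise in a similar way in Sturm's error bounds [15].

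We first describe the chain as a system of leaking water tanks. We then translate it into real-valued multipliers, and finally into passes of SFMP.

### 6.1. The tanks

Choose $B=2^k$ with $1\le\sigma B<2$. Write $k=k_0+\dots+k_{J-1}$, where $k_j=2^j+9$ for $j<J-1$ and $1\le k_{J-1}\le2^{J-1}+9$. Put

$$\xi_j=2^{-k_j},\qquad Q_j=2^{j+4},\qquad \Pi=Q_1\cdots Q_{J-1},$$

$$W=\sigma B\Pi,\qquad W_0=BW,\qquad W_{j+1}=\xi_jW_j .$$

Then $W_J=W=2^{O(J^2)}$ and $J=O(\log\log(1/\sigma))$. As $\sigma\to0$, we have $J\to\infty$, $W/J\to\infty$ and $\sigma W\to0$. For $1\le j<J$, put

$$\ell_j=\frac{W^2}{Q_j\cdots Q_{J-1}},\qquad T_j=\frac{Q_jW_j^2}{\ell_j},$$

and let $\ell_0=\ell_1/2$. Note that $W^2/(2\Pi)\le\ell_j\le W^2/Q_j$ for $0\le j<J$. The number $T_{J-1}/Q_{J-1}$ is an integer. For $j<J-1$, the number $T_j/Q_j=T_{j+1}/(2\xi_j^2)$ is a multiple of $T_{j+1}$.

Tank $j$, for $0\le j\le J$, holds a volume $v_j$ at level $p_j=v_j/W_j^2$. Let $V_j=\sum_{i\ge j}v_i$. Initially $v_0=W_0^2/2$ and the other tanks are empty. Each time step has three parts.

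1. *Leak.* Each tank $j<J$ loses $\min(\ell_j,v_j)=\ell_j-r_j$. This defines the shortfall $r_j\ge0$.
2. *Pour.* Tank $J$ receives a volume $F\in\{0,W^2\}$, specified below.
3. *Equalize.* Take the polygon joining the origin to the successive points $(\sum_{i\le j}W_i^2,\sum_{i\le j}v_i)$, and replace it by its least concave majorant, as in isotonic regression [1]. Let $\phi_j\ge0$ be the rise of point $j$. This is the volume moved from tank $j+1$ to tank $j$.

The slopes of the polygon are the levels. After each step, therefore, $p_0\ge\dots\ge p_J\ge0$, and $\phi_j>0$ implies $p_j=p_{j+1}$. Parts 1 and 2 move the previous concave polygon by at most $W^2$ up or down, so $\phi_j\le2W^2$.

For $1\le j<J$, a *$j$-block* is a time interval $[nT_j,(n+1)T_j)$, and its *head* consists of its first $T_j/Q_j$ steps. A 1-block is *active* if $V_0\le W_0^2/2$ at its start. A $(j+1)$-block is active if it lies in the head of an active $j$-block. We pour exactly during the heads of the active $(J-1)$-blocks. By downward induction, an active $j$-block receives $\ell_jT_j=Q_jW_j^2$, and an inactive one receives nothing.

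Finally, for $1\le j<J$, define $z_j(0)=0$ and the queue recursion [9]

$$z_j(t+1)=\max\bigl(0,\;z_j(t)+\phi_{j-1}-r_j\bigr)=z_j(t)+\phi_{j-1}-r_j+s_j .$$

The second equality defines $s_j$, which satisfies $0\le s_j\le r_j$. Put $s_0=0$.

**Lemma 6.2.** *At all times, $1/8\le p_0\le1$, $r_0=0$ and $z_j\le3Q_jW_j^2$.*

**Proof.** An active 1-block receives $P=Q_1W_1^2=2^{-15}W_0^2$. Hence $V_0\le W_0^2/2+P$, all levels are at most 1, and $V_j\le2W_j^2$.

Fix $1\le j<J$. An active 1-block contains $P/(Q_jW_j^2)$ active $j$-blocks and begins with one of them. During the head of each, tank $j$ leaks at most $\ell_jT_j/Q_j=W_j^2$. In the gap that follows, no water enters the group of tanks $j,\dots,J$, so tank $j$ leaks at most $2W_j^2$. It therefore leaks at most $3P/Q_j$ during the 1-block. These amounts sum to at most $3P/16$, and tank 0 leaks at most $\ell_0T_1=P/2$. So $V_0$ is no smaller at the end of an active 1-block than at its start.

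An inactive 1-block loses at most $P/2+2W_1^2\le P$. Hence $V_0\ge W_0^2/2-P$ at the start of each 1-block, and $V_0\ge W_0^2/2-2P\ge W_0^2/4$ always. Since $V_0\le2p_0W_0^2$, we obtain $p_0\ge1/8$. In particular $v_0>\ell_0$, so $r_0=0$.

Unrolling the recursion, $z_j(t)$ is the largest sum of $\phi_{j-1}-r_j$ over a possibly empty interval ending at $t$. In one step, conservation of volume gives

$$\phi_{j-1}-r_j\le F-\ell_j+V_j(t)-V_j(t+1).$$

Each $j$-block receives at most $\ell_jT_j$, so the sum of $F-\ell_j$ over any interval is at most $2\ell_jT_j$. Thus $z_j\le(2Q_j+2)W_j^2$. □

### 6.2. The multipliers

Let $e_0,\dots,e_J$ be orthonormal. We use $2J$ *types* of vector:

$$f_j=\xi_je_j-e_{j+1}\quad\text{and}\quad e_{j+1},\qquad0\le j<J.$$

Both $f_j$ and $e_{j+1}$ have multiplicity $c_j=\ell_j/(\sigma W_{j+1})$. This is a positive integer. Indeed, $W/\sigma=B\Pi$, $W^2/\ell_j\le2\Pi$ and $W_{j+1}/W\le2^{-10}B$ are all powers of two. Also $c_j\le W_0/Q_j$.

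Give $f_j$ the mass $a_j$ and $e_j$ the mass $b_j$, where

$$a_0=\frac{v_0}{W_1},\qquad a_j=2^{-j}W_0+\frac{v_j+z_j}{W_{j+1}}\quad(1\le j<J),$$

$$b_j=\frac{v_j}{W_j}+a_{j-1}-\xi_ja_j\quad(1\le j\le J).$$

The last term is omitted for $j=J$. For a general type $h$, write $c_h$ for its multiplicity and $\mu_h(t)$ for its mass. The definitions give

$$\bar w(t):=\sum_h\mu_h(t)\,h=\sum_{j=0}^JW_jp_j(t)\,e_j .$$

If type $h$ loses $\sigma c_h$ by subtraction, the amount it must regain in step $t$ is

$$\iota_h(t)=\mu_h(t+1)-\mu_h(t)+\sigma c_h .$$

**Lemma 6.3.** *There is an absolute constant $C$ such that, for small $\sigma$ and all $t$:*

*(a) $0\le\iota_h\le c_h$, $\;\iota_{f_0}\le1$ and $\sum_h(\iota_h+\sigma c_h)\le14W$;*

*(b) $\mu_h\ge2c_h$, $\;\mu_{f_0}\ge W_0$ and $\sum_h\mu_h\le CW_0$;*

*(c) $\langle h,\bar w(t)\rangle\ge0$ for every type. If $\iota_h(t)>0$, then $\langle h,\bar w(t)\rangle\le28W$. If $\iota_{f_0}(t)>0$, then $\langle f_0,\bar w(t+1)\rangle=0$.*

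**Proof.** (a) For $j<J$, one step changes $v_j$ by $-\ell_j+r_j+\phi_j-\phi_{j-1}$, where $\phi_{-1}=0$. It changes $v_J$ by $F-\phi_{J-1}$. Substitution gives

$$\iota_{f_j}=\frac{\phi_j+s_j}{W_{j+1}},\qquad\iota_{e_j}=\frac{s_{j-1}+r_j-s_j}{W_j}\ \ (j<J),\qquad\iota_{e_J}=\frac{s_{J-1}+F}{W}. \tag{6}$$

So $\iota_{f_j}$ and $\iota_{e_{j+1}}$ lie in $[0,3W^2/W_{j+1}]$. The upper end is at most $c_j$ once $6\sigma\Pi\le1$. For $j=0$ it is $O(\sigma W)$, hence at most 1. Summing gives $\sum_h\iota_h\le12W$ and $\sum_h\sigma c_h\le2W$.

(b) By Lemma 6.2, $a_0\ge W_0$, so $a_j\ge2^{-j}W_0$ for all $j$. For $1\le j<J$ we have $W_j\le2^{-10j}W_0$, and therefore

$$b_j=a_{j-1}-\xi_j2^{-j}W_0-\frac{z_j}{W_j}\ge2^{-j}W_0\left(2-\frac12-48\cdot2^{-8j}\right)\ge2^{-j}W_0 .$$

Also $b_J\ge a_{J-1}$. Since $c_j\le2^{-j-4}W_0$, the lower bounds follow.

For the upper bound, put $M_j=Q_jW_j^2/W_{j+1}$. Then $a_j\le2^{-j}W_0+4M_j$ and $b_j\le W_j+a_{j-1}$. It remains to note that $M_0=2^{14}W_0$ and $M_{j+1}/M_j=2^{1+k_{j+1}-2k_j}\le2^{-8}$.

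(c) We have $\langle e_j,\bar w\rangle=W_jp_j\ge0$ and $\langle f_j,\bar w\rangle=W_{j+1}(p_j-p_{j+1})\ge0$. By (6), three cases cover all types with $\iota_h>0$.

- For $e_J$, we always have $\langle e_J,\bar w\rangle\le W$.
- If $r_j>0$, then $W_jp_j<\ell_j/W_j\le W$ at time $t$. This bounds the inner products of $\bar w(t)$ with $e_j$, $e_{j+1}$ and $f_j$ by $W$.
- If $\phi_j>0$, then $\langle f_j,\bar w(t+1)\rangle=0$. Inner products between types are at most 2 in absolute value, so (a) gives $\langle f_j,\bar w(t)\rangle\le28W$.

Since $r_0=0$, only the third case applies to $f_0$. □

### 6.3. The passes

**Proof of Theorem 6.1.** Add a unit vector $e_*$ orthogonal to the others. Put $K=C+177$ and $w_*=\langle e_*,w\rangle$. The training set consists of:

- $c_h$ copies of $h+e_*$, for each type $h\ne f_0$;
- $c_0$ copies of $f_0-Ke_*$, which represent the type $f_0$;
- $c_*=\lceil80W/\sigma\rceil\le81W_0$ copies of $e_*$;
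- $\lceil1/\sigma\rceil$ copies of $13e_*$.

Every example has norm at most $K+2$ and inner product at least 1 with $e_*+2^{10}(K+1)e_0$. This gives an absolute lower bound on $\gamma/R$. The dimension is $J+2$ and $m=O(W_0)$, as required.

Initially, divide $\mu_h(0)$ equally among the copies of each type. Give the copies of $13e_*$ multiplier zero. Give the copies of $e_*$ equal multipliers, chosen so that $w_*=0$; these are positive by (7) below.

Schedule updates so that type $h$ receives $\lceil\sum_{s\le t}\iota_h(s)\rceil$ of them in passes $0,\dots,t$. Pass $t$ then has at most $\lceil\iota_h(t)\rceil\le c_h$ scheduled updates of type $h$. In particular it has at most one of type $f_0$, and at most $14W+2J\le15W$ in all. The copies of each example are updated in rotation, so their multipliers differ by at most 1.

We maintain three properties at the start of pass $t$:

- the total multiplier of type $h$ lies in $[\mu_h(t),\mu_h(t)+1)$;
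- the copies of $13e_*$ have multipliers at most 1;
- $-K\le w_*\le12$.

Together with Lemma 6.3(b), they show that the total multiplier of the copies of $e_*$ is at least

$$-K+KW_0-(C+1)W_0-13W_0\ge162W_0\ge2c_* . \tag{7}$$

Hence every example, apart from the copies of $13e_*$, has multiplier at least 1 and loses exactly $\sigma$ in line 4. Since $\sigma c_0\to0$ and $W\to\infty$, the subtraction leaves

$$-90W\le w_*\le-75W .$$

While the scheduled updates are carried out, the masses of the types differ from $\mu_h(t)$ by at most $15W$ in total. Each $\langle h,w\rangle$ thus stays within $30W$ of $\langle h,\bar w(t)\rangle$. Call $\langle x,w\rangle$ the *score* of an example $x$, and order the pass as follows.

1. Visit the unscheduled copies of $f_0-Ke_*$. Their scores are at least $-30W+75KW$, so none is updated.

2. Visit the scheduled copies of the other types. By Lemma 6.3(c), their scores are at most $28W+30W-75W+15W=-2W$, so all are updated.

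3. Visit copies of $e_*$ until $-2\le w_*<-1$. Each is a mistake, and at most $90W\le c_*$ are needed. Then visit the next copy of $13e_*$. It is also a mistake, and its multiplier has returned to zero since its previous update. Now $11\le w_*<12$.

4. Visit all remaining examples except the scheduled copy of $f_0-Ke_*$, if there is one. The mass of each type is now within 1 of $\mu_h(t+1)$. Each type has nonzero inner product with at most five types, so $|\langle h,w-\bar w(t+1)\rangle|\le10$. By Lemma 6.3(c), all these scores are at least 1, and nothing is updated.

5. Visit the scheduled copy of $f_0-Ke_*$, if there is one. By Lemma 6.3(c), its score is at most $10-11K$, so it is updated.

Every example has been visited once, and the three properties hold for pass $t+1$. Step 3 makes an update in every pass, so the algorithm never stops. □

In this run the multipliers are bounded, and every score that is tested has absolute value at least 1. The same decisions are therefore made after a small perturbation of the examples, or with a sufficiently small $\gamma_{\rm f}>0$. The failure does not depend on ties or on exact repetitions.

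## 7. Discussion

The subtractive rule is guaranteed to converge when one pass removes less total weight than one update adds. Below half of this threshold, a run from zero has a better update bound than the one known for FMP as $\varepsilon\to0$, and it eventually keeps only support vectors. This justifies the purpose for which the rule was proposed in [7]. The threshold $\eta/m$ is asymptotically exact. A constant normalized margin raises it by at most a factor $m^{o(1)}$ when the starting point and the orders are arbitrary. In an implementation, limiting the total subtraction to $\eta/2$ per pass removes both kinds of failure.

Two gaps remain. For runs from zero, Theorems 3.2(ii) and 5.1 differ by a factor of order $\ln(2/\varepsilon)$. Also, Theorem 6.1 chooses the order of each pass, and its constant $\kappa_0$ is very small. We do not know whether it holds for one fixed order or for random reshuffling.
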